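# Convex Repeated Games and Truncated Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a strategy for convex repeated games whose regret is governed by the trials on which the competing vector itself suffers a loss. Suppose that the domain has dimension $n$ and carries a strongly convex complexity function of range $F$, and that the losses are non-negative, convex and Lipschitz. Against a vector with non-zero loss on at most $K$ trials, the regret is $O\big(\log(2n)\sqrt{F(K+n\log 2n)}\big)$, however long the game lasts. No smoothness is assumed. Bounds based on the competitor's cumulative loss, including the minimax optimal ones, must pay a factor $n^{1/4}$ where we pay $\log n$. We also show that a factor $\sqrt{\log n}$ is unavoidable.

## 1 Introduction

In a convex repeated game, a learner repeatedly chooses a vector and an environment answers with a convex loss. Shalev-Shwartz and Singer [19] used Fenchel duality to bound the learner's regret by two terms: the complexity of the competing vector and a sum of squared sub-gradient norms. Every trial contributes to this sum, even one on which the competitor is flawless. The bound therefore grows like the square root of the number of trials.

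Small-loss bounds address this by replacing the number of trials with the competitor's cumulative loss. For losses that are not smooth, such as the hinge loss, the replacement costs a polynomial factor in the dimension. A single trial with a large loss is then charged as much as $\sqrt n$ trials are charged in the original bound.

In this paper we show that each trial can be charged the smaller of the two amounts, at the price of a logarithm of the dimension. The resulting charge is a non-convex function of the competitor, so we work with distributions over competitors. Our main tool is a complexity function over distributions, built from the given function by maximizing over nested partitions. We couple it with a sequence of Fenchel conjugates of log-partition functions, which removes all dependence on the length of the game. The result concerns attainable regret: our main strategy is not computationally efficient, and we do not optimize constants.

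Sec. 2 collects the tools we need and Sec. 3 defines the game and the form of our bound. The complexity function is constructed in Sec. 4. Sec. 5 describes a template algorithm, which is analyzed in Sec. 6. Applications appear in Sec. 7 and lower bounds in Sec. 8. We discuss earlier work in Sec. 9. Routine proofs are given in the appendices.

## 2 Mathematical Background

Logarithms are natural, $[a]_+=\max\{a,0\}$, and $\mathrm{KL}$ denotes relative entropy. We fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. For a convex function $\Gamma$ we write
$$\mathrm{gap}_\Gamma(q,q')=\Gamma(q)+\Gamma(q')-2\Gamma\big(\tfrac{q+q'}2\big).$$

A function $f$ is *strongly convex* if the first inequality below holds for all $v,v'$ and $a\in[0,1]$, where $m=av+(1-a)v'$:
$$af(v)+(1-a)f(v')-f(m)\ \ge\ \tfrac12a(1-a)\|v-v'\|^2\ \ge\ \max\{a/2,\,2a^2\}\,\|v-m\|^2. \tag{1}$$
The second inequality follows from $\|v-m\|=(1-a)\|v-v'\|$.

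Throughout, $\Omega\subset\mathbb R^n$ is compact and convex. We assume that it has non-empty interior, passing to its affine hull if necessary. The complexity function $f:\Omega\to[0,F]$ is closed and strongly convex. An unbounded domain can be handled by restricting to the level set $\{f\le F\}$. We set
$$D=\sqrt{8F},\qquad s=\sqrt{F/n},\qquad J=\lceil\log 2n\rceil .$$
By Eq. (1), the diameter of $\Omega$ is at most $D$.

We need two facts on log-concave distributions. Both are proved in Appendix A.

**Lemma 1** *Let $X$ be a real log-concave random variable with mean zero and standard deviation $\sigma$. Then $\Pr[X\ge\sigma/6]\ge1/5$, and $\log\mathbb E e^{\eta X}\le\eta^2\sigma^2$ whenever $|\eta|\sigma\le1/7$.*

**Lemma 2** *Let $V$ have density proportional to $e^{-f/s^2}$ on $\Omega$, and let $\bar v=\mathbb EV$. For $\delta>0$, let $\pi_\delta$ be the law of $V+\delta(V-\bar v)$. Then $\pi_\delta$ is log-concave and its support contains $\Omega$ in its interior. Moreover:*

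*(i) For all $\lambda$, $\ \mathrm{Var}\langle\lambda,V\rangle\le s^2\|\lambda\|_*^2$.*

*(ii) For all $u\in\Omega$, the law $\nu$ of $u+\delta(V-\bar v)$ satisfies $\mathrm{KL}(\nu\|\pi_\delta)\le n+n\log(1+1/\delta)$.*

Finally, we use the following conjugate pair. Given $\alpha>0$ and a continuous function $H\ge0$, let
$$\phi^*(\theta)=\alpha\log\mathbb E_{v\sim\pi_\delta}\exp\big((\langle\theta,v\rangle-H(v))/\alpha\big), \tag{2}$$
and let $\phi$ be the Fenchel conjugate of $\phi^*$. Then $\phi\ge-\phi^*(0)\ge0$.

By the duality theory of exponential families [22, Ch. 3], $\phi$ is finite and differentiable on the interior of the support of $\pi_\delta$. For $\omega$ in this interior and $\theta=\nabla\phi(\omega)$, we have $\phi(\omega)+\phi^*(\theta)=\langle\theta,\omega\rangle$. In addition, the distribution proportional to $e^{(\langle\theta,v\rangle-H(v))/\alpha}\pi_\delta(dv)$ has mean $\omega$. We call it the *tilt of $\phi$ at $\omega$*. It is log-concave when $H$ is convex. The Gibbs variational inequality gives
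$$\phi(u)\le\alpha\,\mathrm{KL}(\nu\|\pi_\delta)+\mathbb E_\nu H\qquad\text{for every distribution }\nu\text{ with mean }u. \tag{3}$$

## 3 Convex Repeated Games

On trial $t$ the learner chooses $\omega_t\in\Omega$, and the environment then reveals a convex loss $\ell_t:\Omega\to\mathbb R_+$. We assume that $\ell_t$ has a sub-gradient of dual norm at most one at every point. Let $\lambda_t$ be such a sub-gradient at $\omega_t$, and put
$$G_t=\|\lambda_t\|_*,\qquad x_t(v)=\langle\lambda_t,v-\omega_t\rangle .$$
The regret against $u\in\Omega$ is $R_T(u)=\sum_{t\le T}(\ell_t(\omega_t)-\ell_t(u))$. By convexity, $R_T(u)\le-\sum_t x_t(u)$.

Theorem 1 of [19], in the form used in its applications, states that for every $c>0$ the learner can guarantee
$$R_T(u)\le\frac{f(u)}c+\frac c2\sum_{t=1}^TG_t^2 . \tag{4}$$
There the Hessian of $f^*$ is bounded by the squared dual norm. Strong convexity of $f$ suffices [18].

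We replace the sum in Eq. (4) by the *truncated loss*
$$Q_T(u)=\sum_{t=1}^T\min\Big\{G_t^2,\ \frac{G_t\,\ell_t(u)}{s}\Big\},$$
and prove a bound of the form
$$R_T(u)\le O(\log 2n)\Big(\frac Fc+c\,Q_T(u)\Big). \tag{5}$$
Let $L_T(u)=\sum_t\ell_t(u)$, and let $K_T(u)$ be the number of trials with $\ell_t(u)>0$. Then
$$Q_T(u)\le\min\Big\{\sum_tG_t^2,\ \ \sqrt{n/F}\,L_T(u),\ \ K_T(u)\Big\}.$$
The first term corresponds to Eq. (4) and the second to small-loss bounds. The third can be far smaller than both.

## 4 A Complexity Function over Distributions

The game is invariant under affine changes of coordinates, provided that the norm is transported as well. By John's theorem we may thus assume $B\subseteq\Omega\subseteq nB$, where $B$ is the Euclidean unit ball. This gives $\|y\|\le\frac D2\|y\|_2$ for all $y$. Let
$$\zeta=\frac1{800n},\qquad N=\frac{\zeta}{\sqrt n}\,\mathbb Z^n\cap\tfrac32\Omega .$$
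Then $\log|N|\le n\log(2400n^{5/2}+1)\le9nJ$.

Each $u\in\Omega$ is the mean of a distribution $q_u$ on the corners of a grid cube containing $u$. These corners are within Euclidean distance $\zeta$ of $u$. Hence they belong to $N$, and
$$\|v-u\|^2\le\zeta^2D^2/4=2n\zeta^2s^2\qquad\text{on the support of }q_u. \tag{6}$$
The function $\tilde f(v)=4f(v/2)$ is strongly convex on $2\Omega$, takes values in $[0,4F]$, and is continuous on $\frac32\Omega$.

A *chain* is a sequence $\Pi=(\Pi_1,\dots,\Pi_J)$ of partitions of $N$, each refining the previous one. For a distribution $q$ on $N$ and a set $A$ with $q(A)>0$, let $m_A$ be the mean of $q$ conditioned on $A$. Put $b_j=2^{J-j}s$ and define
$$\Psi(q,\Pi)=\sum_{j=1}^J\sum_{A\in\Pi_j}q(A)\Big(\tilde f(m_A)+b_j^2\log q(A)\Big),$$
$$\Phi(q)=\max_\Pi\Psi(q,\Pi)+s^2\sum_{v\in N}q(v)\log\big(|N|\,q(v)\big).$$
Terms of zero mass are omitted. A chain attaining the maximum is called *optimal for $q$*.

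Splitting a cell increases the $\tilde f$ terms but is penalized through the entropy terms. An optimal chain must therefore have split off everything that lies far from the mean of its cell. The next lemma makes this precise. We write $M_j(v)=m_A$, where $A$ is the cell of $\Pi_j$ containing $v$.

**Lemma 3** *Let $\Pi$ be optimal for $q$, let $\|g\|_*\le1$, and put $\tau_j=8b_j\sqrt J$. Then for every $j$,*
$$\Pr_{v\sim q}\big[\langle g,v-M_j(v)\rangle>\tau_j\big]\le e^{1-24J}.$$

**Proof** Let $U$ be the event in question and suppose that $p=q(U)>0$. Split every cell of $\Pi_j,\dots,\Pi_J$ into its parts inside and outside $U$. The result is again a chain.

By convexity, the $\tilde f$ terms do not decrease at any level. For $A\in\Pi_j$ with $q(A\cap U)>0$ we have $\|m_{A\cap U}-m_A\|>\tau_j$. By Eq. (1), the $\tilde f$ terms at level $j$ increase by at least $p\tau_j^2/2$ in total.

The entropy of each modified partition increases by at most the binary entropy of $p$, which is at most $p\log(e/p)$. Since $\sum_{i\ge j}b_i^2\le\frac43b_j^2$, optimality gives
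$$\tfrac12p\tau_j^2\le\tfrac43b_j^2\,p\log(e/p).$$
This rearranges to $\log(e/p)\ge24J$. ∎

In the next two lemmas, $q$ and $q'$ are distributions on $N$ with midpoint $\bar q$. We write $q'=(1+h)\bar q$ and $q=(1-h)\bar q$, where $|h|\le1$. Expectations and conditional means refer to $\bar q$. Given a chain, we put
$$h_j=\mathbb E[h\mid\Pi_j],\qquad d_j=\mathbb E[h\,(v-M_j)\mid\Pi_j].$$

**Lemma 4** *The function $\Phi$ is continuous and convex, and $0\le\Phi\le13FJ$. If $\Pi$ is optimal for $\bar q$, then*
$$\mathrm{gap}_\Phi(q,q')\ge s^2\,\mathbb Eh^2+\sum_{j=1}^J\mathbb E\big[b_j^2h_j^2+\|d_j\|^2\big].$$

**Proof** Each $\Psi(\cdot,\Pi)$ is continuous and at most $4FJ$, and it is non-negative for the chain of trivial partitions. The last term of $\Phi$ lies between $0$ and $s^2\log|N|\le9FJ$. This proves continuity and the range.

Since $\Pi$ is optimal at the midpoint, the gap of the maximum is at least the gap of $\Psi(\cdot,\Pi)$. Fix $A\in\Pi_j$ with $\bar q(A)>0$. Both $h_j$ and $d_j$ are constant on $A$. The gap of the term $q(A)\log q(A)$ is
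$$\bar q(A)\big[(1+h_j)\log(1+h_j)+(1-h_j)\log(1-h_j)\big]\ge\bar q(A)\,h_j^2 .$$
The same computation for singletons gives the term $s^2\mathbb Eh^2$.

For the $\tilde f$ term, suppose that $|h_j|<1$ on $A$. Otherwise both its gap and $d_j$ vanish. Let $m^+$ and $m^-$ be the means of $q'$ and $q$ conditioned on $A$, and let $a=(1+h_j)/2$. Then $m_A=am^++(1-a)m^-$ and $d_j=2a(m^+-m_A)$. By Eq. (1), the gap is
$$2\bar q(A)\big[a\tilde f(m^+)+(1-a)\tilde f(m^-)-\tilde f(m_A)\big]\ge\bar q(A)\,\|d_j\|^2 .$$
Summing over cells and levels proves the inequality. Finally, a continuous function with non-negative gaps is convex. ∎

We can now state the property of $\Phi$ on which our bound rests. Moving the mean of an affine function is expensive unless the function is non-negligible on a sizable part of the distribution. Large values count only up to the cap in
$$\rho(y)=\min\{64J,\ y^2/s^2\}.$$

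**Lemma 5** *Let $z$ be an affine function whose gradient $g$ satisfies $\|g\|_*\le1$. Assume that $z^2\le50ns^2$ on $N$. Then*
$$\big(\mathbb E[hz]\big)^2\le\mathrm{gap}_\Phi(q,q')\,\Big(50\,\mathbb E\rho(z)+\frac1{1600n}\Big).$$

**Proof** Take a chain optimal for $\bar q$ and let $Z_j=z(M_j)$. Let $E_j$ be the event that $j$ is the first index with $|Z_j|>2\tau_j$, and let $E_0$ be the event that there is no such index. For $j\ge1$, the event $E_j$ is a union of cells of $\Pi_j$. Therefore
$$\mathbb E[hz]=\mathbb E[\mathbf 1_{E_0}hz]+\sum_{j=1}^J\mathbb E\big[\mathbf 1_{E_j}(h_jZ_j+\langle g,d_j\rangle)\big].$$
By the Cauchy–Schwarz inequality and Lemma 4, $(\mathbb E[hz])^2\le\mathrm{gap}_\Phi(q,q')\cdot\mathbb EW$, where
$$W=\mathbf 1_{E_0}\frac{z^2}{s^2}+\sum_{j=1}^J\mathbf 1_{E_j}\Big(1+\frac{Z_j^2}{b_j^2}\Big).$$

Call a point *regular* if $|z-Z_j|\le\tau_j$ for all $j$. There are three cases.

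- At a regular point of $E_0$ we have $|z|\le3\tau_J$. Hence $W\le9\rho(z)$.
- At a regular point of $E_j$ with $j\ge1$ we have $|z|>\tau_j\ge8s\sqrt J$, so $\rho(z)=64J$. We also have $|z|\le6\tau_j$. For $j\ge2$ this follows from $|Z_{j-1}|\le2\tau_{j-1}$ and regularity. For $j=1$ it follows from $z^2\le50ns^2$ and $4^J\ge n$. Thus $|Z_j|\le7\tau_j$, and $W\le1+49\cdot64J\le50\rho(z)$.
- At any other point, $W\le51n$. By Lemma 3 applied to $\pm g$, these points have total probability at most $2Je^{1-24J}$.

Since $n^2\le e^{2J}/4$, the third case contributes at most $26Je^{1-22J}/n\le1/(1600n)$. ∎

## 5 A Template Learning Algorithm

Lemma 5 leaves a small error on every trial, which would accumulate in a long game. The template below absorbs such errors. It has two parameters, $\epsilon,\kappa\in(0,1]$, and uses the following ingredients:

- a compact convex set $S$ of finite dimension, with an affine map $m$ from $S$ onto $\Omega$;
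- a closed convex function $\Gamma:S\to\mathbb R_+$;
- on each trial with $G_t>0$, an affine function $p_t$ on $S$, chosen after $\ell_t$ is revealed.

We require that for all $q,q'\in S$,
$$\mathrm{gap}_\Gamma(q,q')+\langle\lambda_t,m(q')-m(q)\rangle+p_t(q')\ \ge\ -\frac{\epsilon\kappa s\,G_t^2}{128}. \tag{7}$$

For $k=1,2,\dots$ define
$$s_k=2^{-k}\kappa s,\qquad\alpha_k=\frac{128s_k}\epsilon,\qquad\delta_k=\frac{s_k}{32s}.$$
The learner maintains an affine function $A_t$ on $S$ and convex functions $H_{k,t}\ge0$ on $\mathbb R^n$, all zero at $t=1$. Let $\phi_{k,t}$ be the conjugate of the function in Eq. (2) with parameters $\alpha_k$, $\delta_k$ and $H_{k,t}$.

**Prediction.** The learner finds a minimizer $q_t\in S$ of
$$\mathcal P_t(q)=\Gamma(q)+A_t(q)+\sum_{k=1}^t\phi_{k,t}(m(q)),$$
and plays $\omega_t=m(q_t)$.

**Update.** Let $\sigma_{k,t}$ be the standard deviation of $x_t$ under the tilt of $\phi_{k,t}$ at $\omega_t$. Let $k_t$ be the least $k\le t$ with $\sigma_{k,t}>G_ts_k$, and let $k_t=\infty$ if there is none. The learner sets
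$$A_{t+1}(q)=A_t(q)+x_t(m(q))+\mathbf 1[k_t=1]\,p_t(q),$$
$$H_{k,t+1}=H_{k,t}+\mathbf 1[k=k_t]\,\epsilon G_t[x_t]_+ .$$

All the tilts have the same mean $\omega_t$. The tilt at level $k_t$ is wide in the direction $\lambda_t$, so adding a hinge there raises the objective. The preceding tilt is narrow, so the linear term cannot lower the objective by as much. When $k_t=1$, Eq. (7) takes the role of the preceding level.

## 6 Analysis

We track the minimum of $\mathcal P_t$ from below and bound its final value from above.

**Lemma 6** *Suppose that Eq. (7) holds. Then for all $T$ and all $q\in S$, with $u=m(q)$,*
$$-\sum_{t=1}^Tx_t(u)\le\Gamma(q)+\sum_{t\le T:\,k_t=1}p_t(q)+\epsilon\sum_{t=1}^TG_t[x_t(u)]_++\frac{840\,\kappa sn}\epsilon\log\frac e\kappa .$$

**Proof** Fix a trial $t$ and a point $q'\in S$, and write $m'=m(q')$. For $k\le t$, let $\theta_k=\nabla\phi_{k,t}(\omega_t)$, let $\mu_k$ be the tilt of $\phi_{k,t}$ at $\omega_t$, and let
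$$\beta_k=\phi_{k,t}(m')-\phi_{k,t}(\omega_t)-\langle\theta_k,m'-\omega_t\rangle\ge0 .$$
Under $\mu_k$, the variable $x_t$ is log-concave with mean zero.

Replace each $\phi_{k,t}$ in $\mathcal P_t$ by its tangent at $\omega_t$. This preserves convexity and all directional derivatives at $q_t$, so $q_t$ also minimizes the modified objective. Comparing its values at $q_t$ and at $(q_t+q')/2$ gives
$$\mathcal P_t(q')\ge\mathcal P_t(q_t)+\mathrm{gap}_\Gamma(q_t,q')+\sum_{k\le t}\beta_k . \tag{8}$$

Suppose that $\sigma_{k,t}\le G_ts_k$. The Fenchel–Young inequality for $\phi_{k,t}$ at $(m',\theta_k-\lambda_t)$, followed by Lemma 1, gives
$$\beta_k+x_t(m')\ge-\alpha_k\log\mathbb E_{\mu_k}e^{-x_t/\alpha_k}\ge-\frac{G_t^2s_k^2}{\alpha_k}=-\frac{\epsilon G_t^2s_k}{128}. \tag{9}$$
Lemma 1 applies because $\sigma_{k,t}/\alpha_k\le1/128$.

Next let $k=k_t<\infty$, and put $y=\epsilon G_t^2s_k/(6\alpha_k)\le1/768$. By Lemma 1, we have $\epsilon G_t[x_t]_+/\alpha_k\ge y$ with $\mu_k$-probability at least $1/5$. The Fenchel–Young inequality for $\phi_{k,t+1}$ at $(m',\theta_k)$ gives
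$$\beta_k+\phi_{k,t+1}(m')-\phi_{k,t}(m')\ge-\alpha_k\log\mathbb E_{\mu_k}e^{-\epsilon G_t[x_t]_+/\alpha_k}\ge\frac{\alpha_k}5(1-e^{-y})\ge\frac{\epsilon G_t^2s_k}{32}. \tag{10}$$

We now combine these with Eq. (8), using that the newly added function $\phi_{t+1,t+1}$ is non-negative.

- If $2\le k_t<\infty$, apply Eq. (9) at level $k_t-1$ and Eq. (10) at level $k_t$.
- If $k_t=1$, apply Eq. (7) and Eq. (10).
- If $k_t=\infty$, apply Eq. (9) at level $t$.

In the first two cases $\mathcal P_{t+1}(q')\ge\mathcal P_t(q_t)+\epsilon G_t^2s_{k_t}/64$. In the third, $\mathcal P_{t+1}(q')\ge\mathcal P_t(q_t)-\epsilon s_t/128$. Since $q'$ is arbitrary and $\mathcal P_1\ge0$,
$$\mathcal P_{T+1}(q)\ge\sum_{t:\,k_t<\infty}\frac{\epsilon G_t^2s_{k_t}}{64}-\frac{\epsilon\kappa s}{128}. \tag{11}$$

For the upper bound, apply Eq. (3) at level $k$ to the law $\nu_k$ of $u+\delta_k(V-\bar v)$. The expected positive part of a centered variable is at most half its standard deviation. Lemma 2(i) therefore gives
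$$\mathbb E_{\nu_k}[x_t]_+\le[x_t(u)]_++G_ts_k/64 .$$
Lemma 2(ii) gives
$$\sum_{k\ge1}\alpha_k\mathrm{KL}(\nu_k\|\pi_{\delta_k})\le\frac{128\kappa sn}\epsilon\sum_{k\ge1}2^{-k}\Big(1+(k+6)\log2+\log\frac1\kappa\Big)\le\frac{839\,\kappa sn}\epsilon\log\frac e\kappa .$$
Hence
$$\mathcal P_{T+1}(q)\le\Gamma(q)+A_{T+1}(q)+\sum_{t:\,k_t<\infty}\epsilon G_t\Big([x_t(u)]_++\frac{G_ts_{k_t}}{64}\Big)+\frac{839\,\kappa sn}\epsilon\log\frac e\kappa .$$
Comparing this with Eq. (11) and expanding $A_{T+1}$ proves the lemma. ∎

Our main result follows by running the template with the function of Sec. 4.

**Theorem 1** *For every $0<c\le s/(3200\sqrt J)$ there is a deterministic learner, using only $\ell_t(\omega_t)$ and $\lambda_t$ on each trial, such that for all $T$ and all $u\in\Omega$,*
$$R_T(u)\le\frac{3000\,JF}c+26000\,Jc\;Q_T(u).$$
*In particular, given $Q\ge0$, the choice $c=\frac1{3200}\sqrt{F/(Q+nJ)}$ yields*
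$$R_T(u)\le10^7\,J\sqrt{F\,(Q+nJ)}$$
*whenever $Q_T(u)\le Q$. This covers every $u$ that has non-zero loss on at most $Q$ trials.*

**Proof** Let $S$ be the set of distributions on $N$ whose mean lies in $\Omega$, and let $m(q)$ be the mean. Take $\Gamma=\Phi/c$, $\epsilon=c/D$ and $\kappa=n^{-1/2}$. When $G_t>0$, define
$$z_t(v)=\min\Big\{\frac{\ell_t(\omega_t)}{G_t},D\Big\}+\frac{x_t(v)}{G_t},\qquad\psi_t=200\,cG_t^2\,\rho(z_t),\qquad p_t(q)=\mathbb E_q\psi_t-\frac{cG_t^2}{800n}.$$
On $N$ we have $|z_t|\le\frac52D=\sqrt{50n}\,s$, so Lemma 5 applies to $z_t$.

We first verify Eq. (7). Use the notation $h$ and $\bar q$ of Sec. 4, and let $\Delta=\mathrm{gap}_\Phi(q,q')$. The left-hand side of Eq. (7) equals
$$\frac\Delta c+2G_t\mathbb E[hz_t]+\mathbb E\psi_t+\mathbb E[h\psi_t]-\frac{cG_t^2}{800n}. \tag{12}$$
By Lemma 5 and the inequality of arithmetic and geometric means,
$$2G_t\,|\mathbb E[hz_t]|\le\frac\Delta{2c}+\frac12\mathbb E\psi_t+\frac{cG_t^2}{800n}.$$
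The bound on $c$ implies $\psi_t\le12800\,cJ\le s^2/c$. Together with Lemma 4, this gives
$$|\mathbb E[h\psi_t]|\le\frac{s^2}{2c}\mathbb Eh^2+\frac c{2s^2}\mathbb E\psi_t^2\le\frac\Delta{2c}+\frac12\mathbb E\psi_t .$$
Thus Eq. (12) is at least $-cG_t^2/(400n)$. Since $\epsilon\kappa s/128=c/(128\sqrt8\,n)\ge c/(400n)$, Eq. (7) holds.

We next evaluate the terms of Lemma 6 at $q=q_u$. Let $e_t=\min\{G_t^2,G_t\ell_t(u)/s\}$. By Eq. (6), we have $\rho(z_t(v))\le2\rho(z_t(u))+4n\zeta^2$ on the support of $q_u$. Therefore
$$p_t(q_u)\le400\,cG_t^2\,\rho(z_t(u)).$$
We claim that
$$\ell_t(\omega_t)-\ell_t(u)+x_t(u)+p_t(q_u)\le25600\,Jc\,e_t . \tag{13}$$
We use the inequality $\rho(y)\le8\sqrt J\,|y|/s$ and distinguish two cases.

- Suppose that $z_t(u)\ge0$. The first three terms of Eq. (13) have a non-positive sum. Also $G_tz_t(u)\le\ell_t(\omega_t)+x_t(u)\le\ell_t(u)$, so $G_t^2\rho(z_t(u))\le64J\,e_t$. This gives Eq. (13).
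- Suppose that $z_t(u)<0$. Since $x_t(u)\ge-G_tD$, the minimum defining $z_t$ is attained by its first argument. As $\ell_t(u)\ge0$, the first three terms sum to at most $-G_t|z_t(u)|$. The bound on $c$ gives $p_t(q_u)\le G_t|z_t(u)|$, so the left-hand side of Eq. (13) is non-positive.

Use Eq. (13) on the trials with $k_t=1$, and use $\ell_t(\omega_t)-\ell_t(u)+x_t(u)\le0$ on the others. Adding the inequality of Lemma 6 gives
$$R_T(u)\le25600\,Jc\,Q_T(u)+\epsilon\sum_tG_t[x_t(u)]_++\frac{13FJ}c+\frac{840\sqrt8\,F\log(e\sqrt n)}c .$$
Since $[x_t(u)]_+\le\min\{G_tD,\ell_t(u)\}$ and $D\ge s$, we have $\epsilon G_t[x_t(u)]_+\le c\,e_t$. Moreover $\log(e\sqrt n)\le1.2J$. This proves the first bound, and the second follows by substitution. ∎

Running the template with $f$ itself gives a second bound. It does not truncate the losses, but it has no logarithmic factor.

**Theorem 2** *For every $\epsilon\in(0,1]$ there is a deterministic learner, using only $\lambda_t$ on each trial, such that for all $T$ and all $u\in\Omega$,*
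$$R_T(u)\le-\sum_{t=1}^Tx_t(u)\le\frac{1000\sqrt{Fn}}\epsilon+\epsilon\sum_{t=1}^T[x_t(u)]_+ .$$
*In particular, given $L\ge0$, a suitable $\epsilon$ yields $R_T(u)\le2000\sqrt{Fn}+64(Fn)^{1/4}\sqrt L$ whenever $L_T(u)\le L$.*

**Proof** Take $S=\Omega$, $m(q)=q$, $\kappa=1$, $p_t=0$ and $\Gamma=f/c$, where $c=\epsilon s/128$. By Eq. (1), $\mathrm{gap}_\Gamma(q,q')\ge\|q-q'\|^2/(4c)$. The left-hand side of Eq. (7) is thus at least $-cG_t^2$, as required. The first claim follows from Lemma 6, since $F/s=sn=\sqrt{Fn}$.

For the second claim, use $[x_t(u)]_+\le\ell_t(u)$ and take $\epsilon=\min\{1,(1000\sqrt{Fn}/L)^{1/2}\}$. ∎

Prior knowledge of $Q$ in Theorem 1 can be dispensed with, and the worst-case rate of Eq. (4) can be kept at the same time. Let $\bar Q=\sum_{t\le T}\min\{1,\ell_t(u)/s\}$, so that $\bar Q\le K_T(u)$. The following corollary is proved in Appendix B.

**Corollary 1** *There are a universal constant $C$ and a deterministic learner, with no parameter to tune, such that for all $T$ and all $u\in\Omega$,*
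$$R_T(u)\le C\big(J+\log\log(3+\bar Q)\big)\sqrt{F(\bar Q+nJ)} .$$
*If $T$ is known in advance, the learner can also guarantee $R_T(u)\le C\sqrt{FT}$ on the same run.*

## 7 Application to Online Learning

Consider examples $(a_t,y_t)$ with $\|a_t\|_*\le1$. For classification with the hinge loss $[1-y_t\langle\omega,a_t\rangle]_+$, the quantity $K_T(u)$ is the number of examples on which $u$ misses the margin. For regression with the absolute loss, it is the number of examples that $u$ does not fit exactly. For the average and maximal pairwise ranking losses of [19], it is the number of trials with a violated pair. In that case we assume that differences of instances have dual norm at most one.

In each setting, suppose that $K_T(u)\le K$ and $K\ge nJ$. Theorem 1 bounds the learner's cumulative loss by
$$L_T(u)+O\big(\sqrt{FK}\,\log 2n\big).$$
The excess over $L_T(u)$ depends neither on the severity of the $K$ violations nor on the number of other examples. On a Euclidean ball of radius $r$ we have $F=r^2/2$. On the probability simplex with the relative entropy, $F$ is the logarithm of the number of coordinates.

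Theorem 2 also applies to the cutting-plane game behind online inverse optimization [4]. In that game a hidden vector $u$ satisfies $x_t(u)\le0$ on every trial, and the learner pays $-x_t(u)$. The bound on $-\sum_tx_t(u)$ uses only the vectors $\lambda_t$. With $\epsilon=1$, the total payment is at most $1000\sqrt{Fn}$ in any norm.

## 8 Lower Bounds

In this section $\Omega$ is the Euclidean unit ball and $f=\frac12\|\cdot\|_2^2$, so $F=1/2$. The learner may be randomized, in which case regret is taken in expectation.

**Theorem 3** *There is a universal constant $c_*>0$ such that the following statements hold for every learner.*

*(i) For every integer $r\ge1$ there are $T=nr$ losses and a vector $u$ with $L_T(u)\le r\sqrt n$ and $R_T(u)\ge\sqrt{nr/2}$.*

*(ii) For every integer $K\ge0$ there are a sequence of losses and a vector $u$ with $K_T(u)\le K$ and $R_T(u)\ge c_*\sqrt{n+K\log2n}$.*

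**Proof** It suffices to exhibit random sequences with the stated expected regret, such that the constraint on $u$ always holds.

(i) Devote $r$ trials to each coordinate $i$, with losses $|\omega_i-y_t/\sqrt n|$ for independent uniform signs $y_t$. The learner's expected loss is at least $1/\sqrt n$ per trial. Let $Y_i$ be the sum of the signs for coordinate $i$, and choose $u_i=\pm1/\sqrt n$ to agree in sign with $Y_i$. Then $L_T(u)=\sum_i(r-|Y_i|)/\sqrt n$. Khintchine's inequality gives $\mathbb E|Y_i|\ge\sqrt{r/2}$, which proves (i).

(ii) The construction above with $r=1$ has $K_T(u)=0$ and regret at least $\sqrt{n/2}$. Its one-dimensional version with $r=K$ has only $K$ trials and regret at least $\sqrt{K/2}$. These two bounds prove (ii) if $n<e^{27}$ or $K<\log n$.

In the remaining case, let $T=Kn$, draw $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,n\}$, and set
$$\ell_t(\omega)=\frac12\Big(|\omega_{i_t}|+\frac1n\Big|1-\sum_j\omega_j\Big|\Big).$$
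This loss is $1$-Lipschitz, and its expectation is at least $1/(2n)$ at every $\omega$. The learner's expected total loss is therefore at least $K/2$.

Let $X_i$ count the occurrences of $i$. Let $u$ be the standard basis vector whose count is smallest. Then $K_T(u)=\min_iX_i\le K$ and $L_T(u)=\frac12\min_iX_i$.

We use the reverse Chernoff bound of [10]. A binomial variable with mean $K$ and success probability at most $1/2$ is at most $(1-\gamma)K$ with probability at least $e^{-9\gamma^2K}$, provided that $0<\gamma\le1/2$ and $\gamma^2K\ge3$. For $\gamma=\sqrt{\log n/(9K)}$, this probability is at least $1/n$.

The counts $X_i$ are negatively associated [6]. Hence all of them exceed $(1-\gamma)K$ with probability at most $(1-1/n)^n\le1/e$. The expected regret is thus at least
$$\tfrac12(1-1/e)\gamma K\ge\tfrac1{10}\sqrt{K\log n}.$$
∎

Part (i) separates Theorem 1 from all small-loss bounds. A guarantee that depends only on $n$ and on upper bounds $T$ and $L$ must be at least of order $n^{1/4}\sqrt L$ once $L\ge\sqrt n$ and $T\ge L\sqrt n$. Now take a long game in which the competitor suffers unit loss on $K\ge nJ$ trials and no loss on the others. No such guarantee can certify regret below order $n^{1/4}\sqrt K$, whereas Theorem 1 gives $O(\sqrt K\log 2n)$. Part (ii) shows that the latter is within a factor $O(\sqrt{\log 2n})$ of optimal.

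## 9 Related Work and Discussion

The game, the use of a general complexity function, and the method of tracking an objective from trial to trial are taken from Shalev-Shwartz and Singer [19]. They also obtain a small-loss bound under a self-bounding condition on the sub-gradients. That condition holds for smooth losses [20] but fails for the hinge and absolute losses. Second-order methods such as MetaGrad [21] need no smoothness, and give regret of order $\sqrt{nK\log T}+n\log T$ on the unit ball.

The closest work is Sakaue's treatment of minimax small-loss regret for convex losses [16]. Mayo [13] treats linear losses on $\ell_p$ balls. We claim no novelty for the Euclidean case of Theorem 2 or for Theorem 3(i). Our comparison with this line of work rests on Theorem 3(i), and so applies to any bound expressed through cumulative loss. For Euclidean inverse optimization, bounds independent of the horizon appear in [4], and the optimal order $\sqrt n$ is attained in [15, 9]. The coordinate construction in Sec. 8 follows [17], and the use of uniformly random unit losses follows [1].

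Several ingredients of our proofs have precedents. Bubeck et al. [3] weight a convex body by a strongly convex function in order to chase nested bodies in general norms; see also [5]. Keeping one measure per scale and updating a single scale per trial comes from contextual search [11]. Activating the scales gradually appears in [15]. The decomposition by magnitude in Lemma 5 is a form of chaining, developed for sequential prediction in [14]. Lemma 3 is an energy-increment argument in the spirit of entropy-efficient decompositions of measures [7]. Our contribution is to turn the value of the best such decomposition into a convex complexity function, and to couple it with log-concave measures through a common mean.

Three questions remain open. There is a gap of $\sqrt{\log n}$ between Theorems 1 and 3 in the term involving $K$, and of $\log^{3/2}n$ in the additive term. We do not know how to attain Theorem 1 in polynomial time. Finally, Eq. (4) depends on $f(u)$ while Eq. (5) depends on the range $F$, and it would be useful to adapt to the former.

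## A Technical Proofs

**Proof of Lemma 1** The case $\sigma=0$ is trivial. Otherwise we use three facts from [12, Sec. 5]:

- $\Pr[X\ge0]\ge1/e$;
- the density of $X$ is at most $1/\sigma$;
- $\Pr[|X|>t\sigma]\le e^{1-t}$ for all $t\ge0$.

The first two give $\Pr[X\ge\sigma/6]\ge1/e-1/6>1/5$. The third gives $\mathbb E|X|^j\le e\,j!\,\sigma^j$. For $y=|\eta|\sigma\le1/7$, we obtain
$$\mathbb Ee^{\eta X}\le1+\frac{y^2}2+\frac{e\,y^3}{1-y}\le1+y^2 .$$
∎

**Proof of Lemma 2** Affine maps preserve log-concavity. The support of $\pi_\delta$ is the dilation of $\Omega$ by $1+\delta$ about the interior point $\bar v$, so it contains $\Omega$ in its interior.

For (i), assume that $\|\lambda\|_*=1$. By Eq. (1), the function $f(v)-\frac12\langle\lambda,v\rangle^2$ is convex. Marginals of log-concave functions are log-concave, so the density of $\langle\lambda,V\rangle$ is a log-concave function multiplied by $e^{-y^2/(2s^2)}$. Every such density has variance at most $s^2$ [2].

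For (ii), the invertible map $y\mapsto(y+\delta\bar v)/(1+\delta)$ sends $\pi_\delta$ to the law of $V$. It sends $\nu$ to the law of $V'=(u+\delta V)/(1+\delta)\in\Omega$. A change of variables gives
$$\mathrm{KL}(\nu\|\pi_\delta)=n\log(1+1/\delta)+\frac{\mathbb E[f(V')-f(V)]}{s^2}.$$
The last term is at most $F/s^2=n$. ∎

## B Removing the Tuning

**Proof of Corollary 1** We aggregate several learners by the multiple-rate product rule of [8]. For $i\ge1$, learner $i$ is that of Theorem 1 with $c_i=2^{1-i}s/(3200\sqrt J)$. Its regret against $u$ is at most
$$B_i=\frac{3000JF}{c_i}+26000Jc_i\bar Q .$$
If $T$ is known, we add a learner $0$ that satisfies Eq. (4) with $c_0=\sqrt{F/T}$. Its regret is at most $B_0=\frac32\sqrt{FT}$. Each learner runs on the losses $\ell_t$ and produces its own predictions $\omega_{t,i}$.

Let $w_i=1/((i+1)(i+2))$ and $\eta_i=c_i/D^2$, so that $\eta_iD\le1/2$. We play the average $\omega_t$ of the vectors $\omega_{t,i}$ with weights proportional to
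$$w_i\eta_i\prod_{\tau<t}(1+\eta_ir_{\tau,i}),\qquad\text{where }r_{\tau,i}=\ell_\tau(\omega_\tau)-\ell_\tau(\omega_{\tau,i})\in[-D,D].$$
By convexity, the weighted average of $r_{t,i}$ is non-positive. Hence $\sum_iw_i\prod_{\tau\le t}(1+\eta_ir_{\tau,i})$ does not increase with $t$ and is at most one.

Let $R$ and $R^i$ be the regrets against $u$ of the aggregate and of learner $i$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$R-R^i\le\frac{\log(1/w_i)}{\eta_i}+\eta_iD\sum_t|r_{t,i}| .$$
For every $\omega\in\Omega$,
$$[\ell_t(u)-\ell_t(\omega)]_+\le\min\{D,\ell_t(u)\}\le D\min\{1,\ell_t(u)/s\}.$$
The triangle inequality and the identity $|y|=y+2[-y]_+$ then give $\sum_t|r_{t,i}|\le R+R^i+4D\bar Q$. Rearranging, we obtain
$$R\le3B_i+\frac{16F\log(1/w_i)}{c_i}+8c_i\bar Q .$$

For the first claim, take the least $i\ge1$ with $c_i\le\frac1{3200}\sqrt{F/(\bar Q+nJ)}$. Then $c_i$ is within a factor two of this threshold, and $i\le2+\frac12\log_2(1+\bar Q)$. For the second claim, take $i=0$ and use $\bar Q\le T$. ∎
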